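# Rayleigh Quotient Iterations with Gap-Independent Control of the Limit Eigenpair of a Symmetric Definite Matrix Pencil

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rayleigh quotient iteration, and its globally convergent modification with Wilkinson's shift, can converge to an eigenvector almost orthogonal to the initial vector. Two iterations with complex shifts are proposed which control the limit for every symmetric definite pencil, with no assumption on eigenvalue gaps.

The first is randomized. It converges to each eigenspace with probability exactly equal to the squared cosine of the angle between that eigenspace and the initial vector. Its expected residual contracts by at least the factor $\sqrt3/2$ per step, and its final convergence is almost surely cubic up to a factor equal to the step number.

The second is deterministic. It locates, to accuracy $\epsilon$, all eigenvalues whose squared cosine is at least a given $w\in(0,1)$. For a normalized problem, and $\epsilon$ small enough in terms of $w$, it takes $O(L/(w\log L))$ linear solves, where $L=\log(1/\epsilon)$. This order is proved optimal among all rational Krylov methods, randomized or not, that start from the given vector. Exact arithmetic is assumed.

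## 1. INTRODUCTION

Consider the eigenvalue problem
$$Ax=\lambda Bx,$$
where $A$ and $B$ are real symmetric $n\times n$ matrices and $B$ is positive definite. Rayleigh quotient iteration (RQI) repeats the following two steps [16].

1. Calculate $\rho_k=x_k^TAx_k/x_k^TBx_k$.
2. Solve $(A-\rho_kB)y=Bx_k$, and normalize $y$ to obtain $x_{k+1}$.

Jiang [9] replaced $\rho_k$ by Wilkinson's shift and proved that the resulting method, MRQI, converges from every initial vector. The residual decreases at a rate independent of the pencil [7]. The final convergence is cubic, apart from exceptions caused by three equally spaced eigenvalues [9, 13].

These theorems say that *some* eigenpair is found. They do not say which. Yet the initial vector is usually chosen to select an eigenpair: it is a known mode of a nearby structure, or, as in the second algorithm of [9], it has been made nearly orthogonal to the eigenvectors already computed. Neither RQI nor MRQI respects this choice. Example 1 below shows that either method can start arbitrarily close to one eigenvector and converge to another.

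This difficulty has been studied for a long time. Szyld [18] and Beattie and Fox [5] gave criteria for keeping RQI in a prescribed interval. Pantazis and Szyld [15] described its basins of attraction for $n=3$. Absil et al. [1] proposed modified iterations because the basins collapse when eigenvalues cluster. Closest to this paper, Friess, Gilbert and Scheichl [6] use a complex shift whose imaginary part is tied to the residual. They prove local convergence and observe much larger basins in experiments. We know of no earlier theorem that identifies the limit of such an iteration from an arbitrary initial vector, or that gives the optimal cost of reaching the intended eigenvalue without a gap assumption.

We prove results of both kinds. Theorem 1 gives an iteration that converges globally and rapidly, and whose limit has a probability law depending only on the angles between the initial vector and the eigenspaces. Theorem 2 gives a deterministic method which finds every eigenvalue that has a prescribed share of the initial vector. It converges superlinearly, uniformly over all pencils. Theorem 3 shows that its cost is optimal in a natural class of methods.

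Several ideas come from elsewhere. The martingale behind Theorem 1 is the one that explains the Born rule for repeated quantum measurements [2, 4] and underlies phase estimation [11]. Tying the resolution of a measurement to the current standard deviation is used in [19]. Here one shifted solve plays the part of a measurement, and we prove that it contracts the residual by a universal factor. Spectral measures are used to analyze shifts in [3]. The subdivision in Theorem 2 resembles the search for large Fourier coefficients in [12], and its rate has the form known for quasi-Newton methods [17]. The lower bound is in the spirit of [14].

Section 2 contains the algorithms, the theorems and two examples. The proofs are in Sections 3–5.

## 2. THE ALGORITHMS AND THE BASIC THEOREMS

Vectors may be complex. The inner product is $\langle x,y\rangle=y^*Bx$, and norms and angles refer to it. Logarithms are natural.

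The matrix $H=B^{-1}A$ is self-adjoint in this inner product. It is never formed. A *solve* is the computation of $(H-\sigma)^{-1}x$ from the system $(A-\sigma B)y=Bx$, which keeps the sparsity of the pencil.

Let $P_\lambda$ be the orthogonal projector onto the eigenspace of $\lambda$. The *weight* of $\lambda$ in $x\ne0$ is
$$\mu_x(\lambda)=\|P_\lambda x\|^2/\|x\|^2 .$$
This is the squared cosine of the angle between $x$ and the eigenspace. The weights form a probability distribution. Its mean is the Rayleigh quotient $\rho(x)$, and its standard deviation is the residual
$$r(x)=\|(H-\rho(x))x\|/\|x\|.$$

**Algorithm I.**

1. Choose $x_1$ with $\|x_1\|=1$; $1\to k$.
2. Calculate $\rho_k=\rho(x_k)$ and $r_k=r(x_k)$. If $r_k\le\epsilon$, stop. Otherwise put $\eta=\min(r_k,\;kr_k^2/r_1)$.
3. Solve
$$\bigl(A-(\rho_k+i\eta)B\bigr)y=\eta Bx_k,$$
and put $a=\|y\|^2$. If $a<3/4$ and $\eta<r_k$, put $\eta=r_k$ and repeat this step.
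4. Put $u=y$ and $v=x_k+iy$. If $a<3/4$, replace the pair $(u,v)$ by $\bigl((v+u)/\sqrt2,\ (v-u)/\sqrt2\bigr)$.
5. Put $x_{k+1}=u/\|u\|$ with probability $\|u\|^2$, and $x_{k+1}=v/\|v\|$ otherwise. $k+1\to k$; go to step 2.

Lemma 1 will show that $\|u\|^2+\|v\|^2=1$. Each iteration takes at most two solves. Taking $\epsilon=0$ gives an infinite sequence, which we continue as a constant if some $r_k$ vanishes.

**Theorem 1.** *For every symmetric definite pencil and every initial vector, the sequence produced by Algorithm I has the following properties.*

1. *With probability one, $\rho_k$ converges to an eigenvalue $\lambda_*$, and $x_k$ converges, up to factors of modulus one, to $P_{\lambda_*}x_1/\|P_{\lambda_*}x_1\|$. For every eigenvalue $\lambda$,*
$$\Pr(\lambda_*=\lambda)=\mu_{x_1}(\lambda).$$
2. *We have $\mathbb E\,r_k\le(\sqrt3/2)^{k-1}r_1$. For $0<\epsilon<r_1$, let $\tau$ be the first index with $r_\tau\le\epsilon$. Then*
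$$\mathbb E(\tau-1)\le7\log(r_1/\epsilon)+9,\qquad \mathbb E(\rho_\tau-\lambda_*)^2\le\epsilon^2 .$$
3. *With probability one, either the iteration terminates at an eigenvector, or for all large $k$ it takes one solve per iteration and*
$$r_{k+1}\le\frac{5k}{g\,r_1}\,r_k^3 ,$$
*where $g$ is the distance from $\lambda_*$ to the other eigenvalues.*

**Remark 1.** A start at angle $\theta$ from an eigenspace leads to that eigenspace with probability $\cos^2\theta$, however close the other eigenvalues are. If the eigenvalues already computed have total weight $\delta$ in $x_1$, the probability of finding one of them again is $\delta$. Thus orthogonalizing only the initial vector, as proposed in [9], is safe for Algorithm I. If $x_1$ is uniform on the unit sphere, each eigenvalue is found with probability equal to its multiplicity divided by $n$.

**Remark 2.** Since $Hy=(\rho_k+i\eta)y+\eta x_k$, the vector $Hx_{k+1}$ is a known combination of $Hx_k$, $x_k$ and $y$. A system with the matrix $B$ has to be solved only once, to obtain $Hx_1$.

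The law of the limit extends to subspaces by the sampling scheme of [8].

**Corollary 1.** *Suppose the eigenvalues are simple, and let $V$ be a subspace of dimension $p$. Repeat the following $p$ times. Choose $x_1$ uniformly from an orthonormal basis of the current subspace, let $z$ be the limit eigenvector of Algorithm I, and replace the subspace by its part orthogonal to $z$. The eigenvectors found span a given $p$-dimensional invariant subspace with probability $\prod_{j=1}^p\cos^2\theta_j$, where the $\theta_j$ are its principal angles with $V$.*

We turn to the deterministic method. It is given a unit vector $x$, a threshold $0<w\le1$, and a tolerance $0<\epsilon<r(x)/\sqrt w$. An eigenvalue is called *heavy* if $\mu_x(\lambda)\ge w$. A *cell of radius $\delta$* is an interval $[c-\delta,c+\delta]$ with center $c\in\rho(x)+2\delta\mathbb Z$.

**Algorithm II.**

1. Put $\delta_1=r(x)/\sqrt w$ and $C_1=\{\rho(x)\}$; $1\to k$.
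2. For each $c\in C_k$ calculate, by two solves,
$$y_c=\delta_k^2(H-c-i\delta_k)^{-2}x .$$
Discard $c$ if $\|y_c\|^2<w/4$.
3. If $\delta_k=\epsilon$, or if no center remains, return the remaining pairs $(c,y_c)$ and stop.
4. For each remaining $c$ put $e_c=2\|y_c\|\,r(y_c)/\sqrt w$ and
$$I_c=[c-\delta_k,\ c+\delta_k]\cap[\rho(y_c)-e_c,\ \rho(y_c)+e_c].$$
5. Put $\delta_{k+1}=\max\bigl(\epsilon,\ \min(\delta_k/2,\ \max_ce_c)\bigr)$. Cover each $I_c$ by at most three cells of radius $\delta_{k+1}$, and let $C_{k+1}$ consist of their centers. $k+1\to k$; go to step 2.

**Theorem 2.** *For every symmetric definite pencil, Algorithm II has the following properties.*

1. *It returns at most $8/w$ pairs, each with $\|(H-c)y_c\|\le\epsilon\|y_c\|/\sqrt w$. Every heavy eigenvalue $\lambda$ is within $\epsilon$ of a returned center $c$. If the distance $g$ from $\lambda$ to the other eigenvalues exceeds $\epsilon$, then for this center*
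$$\tan\angle(y_c,P_\lambda x)\le\frac{2\epsilon^2}{\sqrt w\,(g-\epsilon)^2}.$$
2. *Each round takes at most $48/w$ solves, and*
$$\delta_{k+1}\le\max\left(\epsilon,\ \delta_1\min\left\{2^{-k},\ \Bigl(\frac{22}{w^2k}\Bigr)^{k/2}\right\}\right).$$
*With $\ell=\log(\delta_1/\epsilon)$, the total number of solves is*
$$O\left(\frac1w\Bigl(1+\frac{\ell}{\log(2+w^2\ell)}\Bigr)\right),$$
*with an absolute constant.*
3. *If $w>1/2$ and a heavy eigenvalue exists, then one more solve per returned center selects a single center within $2\epsilon/(2w-1)$ of it.*

Part 3 covers every start at a known angle of less than $45^\circ$ from an eigenspace. At $45^\circ$ the target need no longer be unique.

To state the lower bound we describe the competing methods. A *rational Krylov method* names shifts $\sigma_1,\sigma_2,\ldots\in\mathbb C\cup\{\infty\}$, one per step. A finite shift stands for a solve, and $\infty$ for a multiplication by $H$. Let $q_t(\lambda)$ be the product of the factors $\lambda-\sigma_j$ over the finite shifts with $j\le t$.

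After $t$ steps the method may form all vectors $p(H)q_t(H)^{-1}x$ with $\deg p\le t$. Its decisions may depend in any way on the inner products of these vectors and on random choices. Its information therefore consists of the sums
$$\sum_\lambda f(\lambda)\mu_x(\lambda),\qquad f\in G_t=\{p/|q_t|^2:\ p\text{ real},\ \deg p\le2t\}. \tag{1}$$
If a shift is an eigenvalue, the method is told its weight, and this eigenvalue is left out of the later sums.

RQI, MRQI and Algorithms I and II are of this kind. Methods that introduce other starting vectors, or read the inertia from a factorization, are not.

**Theorem 3.** *There is an absolute constant $L_0$ with the following property. Let $0<w<1$ and*
$$L=\log(1/\epsilon)\ge\max\{L_0,\ 1/w,\ 1/(1-w)\}.$$
*Consider the inputs with $B=I$, $\|A\|\le1$ and $n\le10L^6$. Suppose that on each of them a rational Krylov method returns, with probability at least $1/2$, a list containing a number within $\epsilon$ of every heavy eigenvalue. Then in the worst case its number of steps plus the length of its list exceeds*
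$$\frac{L}{256\,w\log L}.$$

On these inputs $r(x)\le1$. If also $L\ge w^{-3}$, Theorem 2 gives $O(L/(w\log L))$ solves. The two bounds then agree up to an absolute constant.

**Remark 3.** Take $w=0.9$. Suppose that the output of a rational Krylov method has mean square distance at most $\epsilon^2/4$ from a random eigenvalue with law $\mu_x$. It then finds the heavy eigenvalue with probability at least $0.65$. Cutting it off after ten times its worst expected cost leaves probability $0.55$. By Theorem 3, that expected cost is at least a constant times $L/\log L$. So Algorithm I is optimal within a factor $O(\log L)$. We have not closed this gap.

**Example 1.** Let $B=I$, $0<s<1/2$, $t>0$, and
$$A=\operatorname{diag}(0,1,-1,\sqrt{2s}),\qquad x_1\propto(\sqrt{1-2s},\sqrt s,\sqrt s,\sqrt t)^T .$$
The polynomial $\lambda^2-2s$ is orthogonal to $1$ and $\lambda$ with respect to $\mu_{x_1}$. Hence the Ritz values on $\operatorname{span}\{x_1,Ax_1\}$ are $\pm\sqrt{2s}$. The shift of MRQI is the one nearer to $\rho_1>0$, which is the fourth eigenvalue. So MRQI goes at once to the fourth coordinate vector. That eigenvector attracts a neighborhood, so the limit is the same for nearby data with a nonsingular shift.

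For small $s$ and $t$, the vector $x_1$ is arbitrarily close to the first coordinate vector. Algorithm I converges to the first with probability $(1-2s)/(1+t)$, and to the fourth with probability $t/(1+t)$. RQI fails in the same way for $A=\operatorname{diag}(0,1,s)$ and $x_1\propto(\sqrt{1-s},\sqrt s,\sqrt t)^T$.

**Example 2.** For $A=\operatorname{diag}(1,-1)$, $B=I$ and $x_1=(1,1)^T/\sqrt2$, RQI never converges. In Algorithm I we have $a=1/2$, and step 4 produces the two eigenvectors. Each is chosen with probability $1/2$.

## 3. THE PROOF OF THEOREM 1

Write $\mu_k=\mu_{x_k}$, and let $\mathbb E_k$ be expectation given $x_1,\ldots,x_k$. In one iteration put $t=(\lambda-\rho_k)/\eta$, where $\eta$ is the value finally used.

**Lemma 1.** *For every eigenvalue $\lambda$,*
$$\|P_\lambda u\|^2+\|P_\lambda v\|^2=\mu_k(\lambda).$$
*Consequently $\mathbb E_k\,\mu_{k+1}(\lambda)=\mu_k(\lambda)$.*

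*Proof.* Before the replacement in step 4,
$$P_\lambda u=\frac1{t-i}P_\lambda x_k,\qquad P_\lambda v=\frac t{t-i}P_\lambda x_k .$$
The squared moduli of the two factors sum to one. The replacement is an orthogonal transformation of the pair and preserves this sum. Finally,
$$\mathbb E_k\,\mu_{k+1}(\lambda)=\|u\|^2\mu_u(\lambda)+\|v\|^2\mu_v(\lambda)=\mu_k(\lambda).\qquad\blacksquare$$

**Lemma 2.** *We have $\mathbb E_k\,r_{k+1}\le(\sqrt3/2)\,r_k$.*

*Proof.* Let $[f]$ denote the mean of $f$ with respect to $\mu_k$. Then
$$a=\Bigl[\frac1{1+t^2}\Bigr],\qquad 1-a=\Bigl[\frac{t^2}{1+t^2}\Bigr].$$

Suppose first that $a\ge3/4$. Write $\|u\|=\cos\alpha$ and $\|v\|=\sin\alpha$, with $0\le\alpha\le\pi/6$. By Lemma 1 there is $\beta\in[0,\pi/2]$ such that
$$\|(H-\rho_k)u\|=r_k\sin\beta,\qquad\|(H-\rho_k)v\|=r_k\cos\beta .$$
Since $\eta\le r_k$,
$$\|(H-\rho_k)u\|^2=\eta^2(1-a)\le r_k^2\sin^2\alpha ,$$
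so $\beta\le\alpha$. The Rayleigh quotient minimizes the residual of a vector. Therefore
$$\mathbb E_k\,r_{k+1}\le\|u\|\,\|(H-\rho_k)u\|+\|v\|\,\|(H-\rho_k)v\|=r_k\sin(\alpha+\beta)\le r_k\sin\frac\pi3 .$$

Suppose next that $a<3/4$. Then $\eta=r_k$, so $[t]=0$ and $[t^2]=1$. The two vectors of step 4 have squared components $h_\pm\mu_k$, where
$$h_\pm=\frac{(t\pm1)^2}{2(1+t^2)}=\frac12\pm\frac t{1+t^2}.$$
Put $p_\pm=[h_\pm]$. These numbers are positive, because $\mu_k$ has at least two points of support, and their sum is one. Also $[th_\pm]=\pm(1-a)$. Adding the two variances, each multiplied by its probability, gives
$$\frac{\mathbb E_k\,r_{k+1}^2}{r_k^2}=[t^2]-(1-a)^2\Bigl(\frac1{p_+}+\frac1{p_-}\Bigr)\le1-4(1-a)^2<\frac34 .$$
The claim follows from the Cauchy–Schwarz inequality. $\blacksquare$

*Proof of Theorem 1.* 1: Put $\theta=\sqrt3/2$. By Lemma 2, $\mathbb E\,r_k\le\theta^{k-1}r_1$. Hence, with probability one,
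$$\sum_k k\,r_k<\infty . \tag{2}$$
By Lemma 1 each $\mu_k(\lambda)$ is a bounded martingale, so it converges almost surely and in mean. The limit distribution has variance $\lim r_k^2=0$. It is therefore concentrated at one eigenvalue $\lambda_*$, and
$$\Pr(\lambda_*=\lambda\mid x_1,\ldots,x_k)=\mu_k(\lambda). \tag{3}$$
The case $k=1$ is the asserted law. Each $x_k$ is a rational function of $H$ applied to $x_1$, so $P_{\lambda_*}x_k$ is a multiple of $P_{\lambda_*}x_1$. This gives the convergence of the vectors.

2: By Markov's inequality, $\Pr(\tau-1>j)\le\min(1,\theta^jr_1/\epsilon)$. Summing over $j\ge0$,
$$\mathbb E(\tau-1)\le\frac{\log(r_1/\epsilon)}{\log(1/\theta)}+1+\frac1{1-\theta}\le7\log(r_1/\epsilon)+9 .$$
By (3), $\mathbb E_k(\lambda_*-\rho_k)^2=r_k^2$. Apply this on each event $\{\tau=k\}$ to obtain the second estimate.

3: Suppose the iteration does not terminate. For large $k$ we have $|\rho_k-\lambda_*|\le g/2$ and $\mu_k(\lambda_*)\ge1/2$. Every other eigenvalue then satisfies
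$$|\lambda-\rho_k|\ge|\lambda-\lambda_*|/2\ge g/2 .$$
The mean and the variance of $\mu_k$ now give
$$1-\mu_k(\lambda_*)\le\frac{4r_k^2}{g^2},\qquad
|\lambda_*-\rho_k|\le2\sum_{\lambda\ne\lambda_*}\mu_k(\lambda)|\lambda-\rho_k|\le\frac{4r_k^2}g .$$
By (2), the first solve eventually has $\eta=kr_k^2/r_1$. For this solve,
$$1-a\le1-\mu_k(\lambda_*)+\frac{(\lambda_*-\rho_k)^2}{\eta^2}\le\frac{4r_k^2}{g^2}+\frac{16r_1^2}{g^2k^2}.$$
The right side is summable. So eventually $a\ge3/4$, and the solve is not repeated.

The conditional probability of choosing $v$ is then $1-a$. By Lévy's conditional Borel–Cantelli lemma [20, §12.15], $v$ is almost surely chosen only finitely often. For all large $k$, therefore, $x_{k+1}=y/\|y\|$, and
$$r_{k+1}^2\le\frac{\|(H-\lambda_*)y\|^2}a\le\frac43\sum_{\lambda\ne\lambda_*}\mu_k(\lambda)\frac{\eta^2(\lambda-\lambda_*)^2}{(\lambda-\rho_k)^2}\le\frac{64}3\,\frac{\eta^2r_k^2}{g^2}.$$
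Substituting the value of $\eta$ completes the proof. $\blacksquare$

*Proof of Corollary 1.* Let $V_j$ be the subspace left after $j$ runs, and let $\Pi_j$ be its orthogonal projector. By Theorem 1, the next unit eigenvector is $z$ with probability $\|\Pi_jz\|^2/(p-j)$.

The number $\|\Pi_jz\|$ is the distance from $\Pi_0z$ to the span of the projections on $V$ of the earlier eigenvectors. Hence an ordered sequence $z_1,\ldots,z_p$ has probability equal to the Gram determinant of $\Pi_0z_1,\ldots,\Pi_0z_p$ divided by $p!$. This determinant is $\prod\cos^2\theta_j$. Sum over the $p!$ orderings. $\blacksquare$

## 4. THE PROOF OF THEOREM 2

Write $\mu=\mu_x$. For a center $c$ and radius $\delta$, put $t=(\lambda-c)/\delta$ and $h_c(\lambda)=(1+t^2)^{-2}$. Then
$$\|P_\lambda y_c\|^2=h_c(\lambda)\mu(\lambda).$$

**Lemma 3.** *In every round, each heavy eigenvalue lies in a cell whose center is retained. At most $8/w$ centers are retained.*

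*Proof.* A heavy $\lambda$ satisfies $w(\lambda-\rho(x))^2\le r(x)^2$, so it lies in the first cell.

Suppose it lies in the current cell with center $c$. Then $h_c(\lambda)\ge1/4$, so $\|y_c\|^2\ge w/4$ and $c$ is retained. Moreover,
$$\frac w4\bigl(\lambda-\rho(y_c)\bigr)^2\le\|y_c\|^2r(y_c)^2 ,$$
so $\lambda\in I_c$. The length of $I_c$ is at most $\min(2\delta_k,2e_c)\le4\delta_{k+1}$. Three cells of the next radius therefore suffice to cover it, and the first assertion follows by induction.

The centers are spaced by $2\delta$. For every $\lambda$,
$$\sum_ch_c(\lambda)\le1+\frac12\int_{-\infty}^\infty\frac{dt}{(1+t^2)^2}<2 .$$
Thus $\sum_c\|y_c\|^2<2$, which gives the second assertion. $\blacksquare$

The next lemma is the reason for the superlinear rate. A given pair of eigenvalues can slow the method only in the rounds whose radius is comparable to their distance.

**Lemma 4.** *If $\delta_{K+1}>\epsilon$, then*
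$$\sum_{k=1}^K(\delta_{k+1}/\delta_k)^2\le22/w^2 .$$

*Proof.* Put $\phi(s)=\min(s^2,s^{-2})$, with $\phi(0)=0$, and
$$F(\delta)=\sum_{\lambda,\lambda'}\mu(\lambda)\mu(\lambda')\,\phi\bigl(|\lambda-\lambda'|/\delta\bigr).$$
For real $t$ and $t'$,
$$(1+t^2)(1+t'^2)=(t-t')^2+(1+tt')^2\ge\max\{1,(t-t')^2\}.$$
Hence $h_c(\lambda)h_c(\lambda')(t-t')^2\le\phi(|t-t'|)$. Writing a variance as a double sum, we obtain
$$\|y_c\|^4r(y_c)^2=\frac12\sum_{\lambda,\lambda'}h_c(\lambda)h_c(\lambda')\mu(\lambda)\mu(\lambda')(\lambda-\lambda')^2\le\frac{\delta^2}2F(\delta).$$
For a retained center $\|y_c\|^2\ge w/4$, so $e_c^2\le8\delta^2F(\delta)/w^2$. Since $\delta_{K+1}>\epsilon$, step 5 gives, for $k\le K$,
$$(\delta_{k+1}/\delta_k)^2\le8F(\delta_k)/w^2,\qquad\delta_{k+1}\le\delta_k/2 .$$
For fixed $s>0$, the sum $\sum_{k\le K}\phi(s/\delta_k)$ is bounded by two geometric series of ratio $1/4$, so it is at most $8/3$. Therefore $\sum_{k\le K}F(\delta_k)\le8/3$, and the lemma follows because $64/3<22$. $\blacksquare$

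*Proof of Theorem 2.* 1: Lemma 3 gives the number of pairs and the location of the heavy eigenvalues. In the last round $\delta=\epsilon$. Since $t^2/(1+t^2)^2\le1/4$,
$$\|(H-c)y_c\|^2\le\epsilon^2/4\le\epsilon^2\|y_c\|^2/w .$$
If $\lambda$ is heavy and $|\lambda-c|\le\epsilon$, then $\|P_\lambda y_c\|\ge\sqrt w/2$. The remaining part of $y_c$ has norm at most $\epsilon^2/(g-\epsilon)^2$. This proves the bound on the angle.

2: By Lemma 3, each $C_k$ has at most $24/w$ elements. The estimate of $\delta_{k+1}$ follows from step 5, Lemma 4, and the inequality between the arithmetic and geometric means.

If $w^2\ell$ is below a large absolute constant, the bound $2^{-k}$ shows that $O(1+\ell)$ rounds suffice. Otherwise take $k=\lceil4\ell/\log(w^2\ell)\rceil$. Then $w^2k/22\ge(w^2\ell)^{1/2}$, so
$$\frac k2\log\frac{w^2k}{22}\ge\ell .$$
Hence the radius $\epsilon$ is reached by round $k+1$.

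3: Let $\lambda_*$ be the heavy eigenvalue. Put $R=2\epsilon/(2w-1)$ and $\eta=\sqrt{\epsilon R}$. For each returned center calculate
$$a(c)=\|\eta(H-c-i\eta)^{-1}x\|^2=\sum_\lambda\frac{\eta^2\mu(\lambda)}{(\lambda-c)^2+\eta^2},$$
and select a center with the largest value.

A center within $\epsilon$ of $\lambda_*$ has $a(c)\ge w-\epsilon/R$. A center farther than $R$ from $\lambda_*$ has $a(c)<1-w+\epsilon/R$. Both bounds equal $1/2$, so the selected center is within $R$ of $\lambda_*$. $\blacksquare$

## 5. THE PROOF OF THEOREM 3

We construct a random input in which each heavy eigenvalue lies at the end of a chain of nested clusters. The random weights of one cluster hide the position of the next until a shift comes close to it. Throughout, $L\ge L_0$ and $L_0$ is sufficiently large.

Put
$$m=\Bigl\lfloor\frac{1+w}{2w}\Bigr\rfloor,\qquad D=\Bigl\lfloor\frac L{32\log L}\Bigr\rfloor-1,\qquad T=mD,\qquad\delta_j=L^{-32(j+1)} .$$
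Then $1/(4w)\le m\le L$, $\delta_D\ge\epsilon$, and
$$\frac L{256\,w\log L}\le T\le L^2 .$$

We build $m$ independent chains. Their initial centers $c_0$ are the points $1/(m+1),\ldots,m/(m+1)$. In each chain, for $0\le j<D$:

- The offset $c_{j+1}-c_j$ is uniform on $[-L^{-16}\delta_j,\ L^{-16}\delta_j]$.
- Level $j$ consists of $8T^2+1$ equally spaced nodes in $J_j=[c_j-\delta_j,\ c_j+\delta_j]$, including the endpoints.
- Each node carries the mass $L^{-8}(1+\xi/L)$, where $\xi$ is standard normal.

All these random variables are independent. Finally, the point $c_D$ carries the mass $(1+w)/(2m)\ge w$.

Let $\mathcal E$ be the event that every $|\xi|\le L$. There are at most $9L^6$ nodes, so
$$\Pr(\mathcal E)\ge1-18L^6e^{-L^2/2}.$$
On $\mathcal E$ all masses are nonnegative. The nodes have total mass at most $18L^{-2}\le(1-w)/2$, so the whole mass is at most one. Let $A$ be the diagonal matrix of all the points, and let $x$ be the normalized vector of square roots of the masses. This is an admissible input, and all $m$ points $c_D$ are heavy.

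We give the method the sums (1) for the unnormalized masses. This is at least as much information, because $1\in G_0$. On data that come from no admissible input, the method may be continued in any way.

We treat the numbers in its final list as further shifts. Suppose that it names at most $T$ shifts in all. Fix its random choices.

In each chain define the complex discs
$$N_j=\{\sigma:\ |\sigma-c_j|\le L^3\delta_j\},\qquad0\le j\le D .$$
They are nested, and discs of different chains are disjoint.

**Lemma 5.** *Suppose that $t\le T$ and none of the first $t$ shifts lies in $N_j$, where $j<D$. For $f\in G_t$, let $\|f\|_j$ be the Euclidean norm of its values at the nodes of level $j$. Then*
$$\max_{J_j}|f'|\le25L^4\|f\|_j/\delta_j .$$

*Proof.* Write $f=p/Q$ with $Q=|q_t|^2$. On $J_j$,
$$|Q'/Q|\le\frac{2T}{(L^3-1)\delta_j}\le\frac1{2\delta_j}.$$
Hence $\max Q\le e\min Q$ there. Markov's inequality for polynomials [10] states that a polynomial of degree $d$ on an interval of half-length $\delta$ satisfies $\max|p'|\le d^2\max|p|/\delta$. Here $d\le2T$.

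Every point of $J_j$ is within $\delta_j/(8T^2)$ of a node. It follows that $\max_{J_j}|p|$ is at most twice the maximum of $|p|$ over the nodes. Therefore
$$|f'|\le\frac{4T^2+1/2}{\delta_j}\,\frac{\max|p|}{\min Q}\le\frac{2e(4T^2+1/2)}{\delta_j}\|f\|_j .$$
Since $T\le L^2$, the lemma follows. $\blacksquare$

Say that the method *skips* level $j$ of a chain if the first shift it names in $N_j$ also lies in $N_{j+1}$.

**Lemma 6.** *For each chain and each $j<D$, the probability that $\mathcal E$ occurs and level $j$ is skipped is at most $26L^{-3}$.*

*Proof.* Condition on everything except the variables $\xi$ of level $j$ in this chain and the offsets that determine its centers $c_{j+1},\ldots,c_D$. We may assume that the variables $\xi$ of its deeper levels lie in $[-L,L]$.

Let $\nu$ be the measure formed by these deeper levels and the point $c_D$. It is nonnegative, has fixed total mass at most one, and is supported within $2L^{-16}\delta_j$ of $c_j$.

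Run the method until it first names a shift in $N_j$, without answering that shift, or until it stops. Compare the true experiment with a reference experiment in which all the mass of $\nu$ is placed at $c_j$. Before the run ends, a shift can hit only an eigenvalue whose position and mass we have already fixed. Such a hit has the same effect in both experiments.

The spaces $G_t$ are nested, and $\|\cdot\|_j$ is a norm on each space reached, because there are more than $2T$ nodes. We may therefore present the information as the sums of functions $f_1,f_2,\ldots$ that are orthonormal for $\|\cdot\|_j$. Each $f_s$ is determined by the earlier observations.

Subtract the known contributions and multiply by $L^9$. In the reference experiment, the $s$th observation becomes $\sum\xi f_s$, summed over the nodes of level $j$. Given the past, it is standard normal. In the true experiment, with the offsets fixed, its conditional mean is
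$$b_s=L^9\int\bigl(f_s(\lambda)-f_s(c_j)\bigr)\,d\nu(\lambda),$$
and its conditional variance is still one.

By Lemma 5, every $f$ in the last space reached satisfies
$$L^9\left|\int\bigl(f(\lambda)-f(c_j)\bigr)\,d\nu(\lambda)\right|\le50L^{-3}\|f\|_j .$$
Taking $f=\sum b_sf_s$ shows that $\sum b_s^2\le(50L^{-3})^2$ along every run.

By the chain rule, the relative entropy between the two sequences of observations is $\frac12\mathbb E\sum b_s^2$. Pinsker's inequality bounds total variation distance by the square root of half the relative entropy. The distance between the two experiments is thus at most $25L^{-3}$, for each value of the offsets.

In the reference experiment, the first shift in $N_j$ is independent of $c_{j+1}$. It lies in $N_{j+1}$ with probability at most
$$\frac{L^3\delta_{j+1}}{L^{-16}\delta_j}=L^{-13}.$$
Adding the two bounds proves the lemma. $\blacksquare$

*Proof of Theorem 3.* On $\mathcal E$, a successful method names a number in the disc $N_D$ of every chain. If no level is skipped, it first enters $N_0,\ldots,N_D$ at distinct times in each chain. This requires $m(D+1)>T$ shifts. So success requires a skip.

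By Lemma 6, the probability of $\mathcal E$ together with success is at most $26mDL^{-3}\le26/L$. This remains true after averaging over the random choices of the method. The hypothesis, however, makes this probability at least $\Pr(\mathcal E)/2$. For large $L_0$ this is a contradiction. $\blacksquare$

## REFERENCES

1. P.-A. Absil, R. Sepulchre, P. Van Dooren, and R. Mahony, Cubically convergent iterations for invariant subspace computation, *SIAM J. Matrix Anal. Appl.* 26:70–96 (2004).
2. S. L. Adler, D. C. Brody, T. A. Brun, and L. P. Hughston, Martingale models for quantum state reduction, *J. Phys. A* 34:8795–8820 (2001).
3. J. Banks, J. Garza-Vargas, and N. Srivastava, Global convergence of Hessenberg shifted QR I: Exact arithmetic, arXiv:2111.07976.
4. M. Bauer and D. Bernard, Convergence of repeated quantum nondemolition measurements and wave-function collapse, *Phys. Rev. A* 84:044103 (2011).
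5. C. Beattie and D. W. Fox, Localization criteria and containment for Rayleigh quotient iteration, *SIAM J. Matrix Anal. Appl.* 10:80–93 (1989).
6. N. Friess, A. D. Gilbert, and R. Scheichl, A complex-projected Rayleigh quotient iteration for targeting interior eigenvalues, arXiv:2312.02847.
7. W. Hoffmann and B. N. Parlett, A new proof of global convergence for the tridiagonal QL algorithm, *SIAM J. Numer. Anal.* 15:929–937 (1978).
8. J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, Determinantal processes and independence, *Probab. Surv.* 3:206–229 (2006).
9. Jiang Erxiong, An algorithm for finding generalized eigenpairs of a symmetric definite matrix pencil, *Linear Algebra Appl.* 132:65–91 (1990).
10. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
11. A. Yu. Kitaev, Quantum measurements and the Abelian stabilizer problem, arXiv:quant-ph/9511026.
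12. E. Kushilevitz and Y. Mansour, Learning decision trees using the Fourier spectrum, *SIAM J. Comput.* 22:1331–1348 (1993).
13. R. S. Leite, N. C. Saldanha, and C. Tomei, The asymptotics of Wilkinson's shift: Loss of cubic convergence, *Found. Comput. Math.* 10:15–36 (2010).
14. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
15. R. D. Pantazis and D. B. Szyld, Regions of convergence of the Rayleigh quotient iteration method, *Numer. Linear Algebra Appl.* 2:251–269 (1995).
16. B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, 1980.
17. A. Rodomanov and Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, *Math. Program.* 194:159–190 (2022).
18. D. B. Szyld, Criteria for combining inverse and Rayleigh quotient iteration, *SIAM J. Numer. Anal.* 25:1369–1375 (1988).
19. N. Wiebe and C. Granade, Efficient Bayesian phase estimation, *Phys. Rev. Lett.* 117:010503 (2016).
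20. D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.
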